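# First-Order Methods for Smooth Convex Semidefinite Optimization: $\tilde O(\epsilon^{-2/3})$ Oracle Complexity and Adaptivity to Unknown Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study smooth convex optimization with a matrix inequality constraint, where an oracle call returns the function values and the gradient of one Lagrangian. For a feasible semidefinite program with a unit-trace variable and constraint matrices of norm at most one, we find an $\epsilon$-feasible solution with $O(\ell^2\epsilon^{-2/3})$ calls, where $\ell$ is logarithmic in the dimensions. Smoothing and mirror-prox guarantee $\tilde O(\epsilon^{-1})$. Under an error bound condition with unknown parameters $G>0$ and $d\ge1$, a level-set version needs $\tilde O\big((\sigma G^{1/d}/\epsilon^{1-1/d})^{2/3}\big)$ calls, where $\sigma$ bounds the objective gradient and the spectral norm of the block Jacobian. This holds for affine data, and for smooth nonlinear data when $d>1$ and $\epsilon$ is small. The method needs a lower bound on the optimal value but no strictly feasible point. We prove a lower bound that matches up to logarithmic factors, even for randomized methods. All bounds count oracle calls, not arithmetic operations.

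**Keywords** semidefinite optimization · oracle complexity · level-set method · error bound condition

**Mathematics Subject Classification (2020)** 90C22 · 90C25 · 90C60

## 1 Introduction.

This paper concerns the convex problem

$$f^*:=\min_{x\in\mathcal X}\{f(x)\ \text{ s.t. }\ g(x):=\lambda_{\max}(F(x))\le0\},\tag{1}$$

where $F(x)$ is a symmetric $m\times m$ matrix that is convex in $x$ with respect to the semidefinite order, and $\mathcal X\subset\mathbb R^{n_1\times n_2}$ is closed and convex. Distances are measured in the nuclear norm, which is the Euclidean norm when $x$ is a vector. A point $x\in\mathcal X$ is *$\epsilon$-optimal* if $f(x)\le f^*+\epsilon$ and *$\epsilon$-feasible* if $g(x)\le\epsilon$. We treat bounded $\mathcal X$, as well as problems whose solution set $\mathcal X^*$ satisfies the error bound condition

$$\operatorname{dist}(x,\mathcal X^*)^d\le G\max\{f(x)-f^*,g(x)\},\qquad\forall x\in\mathcal X.\tag{2}$$

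One *oracle call* takes $x\in\mathcal X$, $q\ge0$ and $Q\succeq0$, and returns

$$f(x),\qquad F(x),\qquad\nabla_x\big(qf(x)+\langle Q,F(x)\rangle\big).\tag{3}$$

For a linear semidefinite program (SDP), this is one application of the constraint operator and one of its adjoint. Matrix multiplicative weights, smoothing and mirror-prox [2, 15, 14] all access the data in this way.

Lin, Ma, Nadarajah and Soheili [12] studied (2) with unknown $G$ and $d$ for scalar constraints, that is, for diagonal $F$. Their method for smooth problems can be run with (3) and has complexity $\tilde O(\epsilon^{-(1-1/d)})$. This exponent is inherited from the $1/\epsilon$ rate of smoothing. We ask whether the same information allows a better exponent, and whether the answer survives when the constraints do not commute.

Our results are as follows.

- We give a deterministic method that finds an $\epsilon$-feasible solution of a feasible SDP
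$$x\succeq0,\qquad\operatorname{tr}x=1,\qquad\langle A_i,x\rangle\le b_i\quad(i=1,\dots,m),\tag{4}$$
where the $A_i$ are symmetric $k\times k$ matrices of spectral norm at most one, with $O(\epsilon^{-2/3}\ln^2(2km))$ calls (Corollary 1). To our knowledge, this is the first bound for (4) that improves on $1/\epsilon$ while depending only logarithmically on the dimensions.
- For smooth problems (1) with bounded derivatives, we obtain a method that uses neither $G$, $d$, the smoothness constants nor Slater's condition (Theorem 2). For fixed problem constants it needs $\tilde O(\epsilon^{-2/3})$ calls on a bounded domain and $\tilde O(\epsilon^{-\frac23(1-1/d)})$ calls under (2). Quadratic growth thus gives $\epsilon^{-1/3}$ in place of $\epsilon^{-1/2}$.
- We show that these exponents are optimal for randomized methods, already for affine data. We also show that our bound $\sigma$ on the Jacobian cannot be replaced by the Lipschitz constant of $g$ (Theorem 3).

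The main tool is a modification of matrix multiplicative weights. At no cost in the order of its regret, its iterates become dominated, up to a logarithmic factor, by an increasing sequence of matrices whose trace is *subtracted* from the regret bound. This provides a metric in which the Jacobian can be learned over the entire run.

Between calls, our methods solve convex programs and convex-concave problems built from known data, and we assume that these are solved exactly. They cost much more than the projections in [12], so we claim no improvement in running time.

## 2 Related Work.

Two lines of research are relevant here.

### 2.1 Constrained Optimization under Error Bound Conditions.

Renegar and Grimmer [19] adapt to unknown growth by restarting parallel copies of a first-order method. Recent refinements include [8, 23]. The method of [12] carries parallel restarts over to level-set subproblems, given a strictly feasible point. Lin and Zhang [13] treat piecewise-smooth scalar constraints under quadratic growth.

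If one call returns the whole Jacobian, smooth scalar constraints allow the rate $\tilde O(\epsilon^{-1/2})$ [24, 5]. For a general matrix constraint, simulating such a call takes $m(m+1)/2$ calls of (3).

### 2.2 Matrix Games and Semidefinite Programs.

For (4), matrix multiplicative weights [2] use $\tilde O(\epsilon^{-2})$ calls, and the methods of Nemirovski [14] and Nesterov [15] use $\tilde O(\epsilon^{-1})$. The latter rate is optimal for bilinear problems on two Euclidean balls when only the operator norm is bounded [17].

The closest work is by Karmarkar, O'Carroll and Sidford [9, 10]. They solve simplex–simplex and ball–simplex matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products, matching the deterministic lower bound of Kornowski and Shamir [11]. Randomized lower bounds for these games appear in [22]. These results correspond to affine, diagonal $F$ on a simplex or a Euclidean ball.

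We take two ideas from [9, 10]: a step should either make progress or improve a model of the unknown matrix, and step sizes should be limited by the movement of the iterates. The first idea also appears in [7]. The analysis in [9, 10] uses coordinate-wise local norms. For matrices, a small change in an exponent can destroy comparability in the semidefinite order, and there is no coordinate-wise maximum. Lemma 2 and Proposition 1 deal with these two obstacles.

Our steps combine mirror-prox with predictions [14, 18] and the contraction of [6]. Negative regret terms that depend on extreme past weights have been used for another purpose in [1].

## 3 Preliminaries.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. Let $\mathbb S^k$ be the space of real symmetric $k\times k$ matrices, and let $\mathcal S_k:=\{Z\in\mathbb S^k:Z\succeq0,\ \operatorname{tr}Z=1\}$. Set

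$$n:=n_1+n_2,\qquad\ell:=2+2\ln(n(m+1)),\qquad P(x;r):=\max\{f(x)-r,g(x)\}.$$

### 3.1 Assumptions.

**Assumption 1** The set $\mathcal X^*$ is nonempty, and $f$ and $F$ are continuously differentiable near $\mathcal X$. The functions $f$ and $v^\top F(\cdot)v$, $v\in\mathbb R^m$, are convex on $\mathcal X$.

The *block Jacobian* $J(x)\in\mathbb R^{n_1m\times n_2m}$ has $\partial_{ij}F(x):=\partial F(x)/\partial x_{ij}$ as its $(i,j)$ block.

**Assumption 2** There are $\sigma>0$ and $L\ge L_F\ge0$ such that, for all $x,y\in\mathcal X$,

$$\max\{\|\nabla f(x)\|,\|J(x)\|\}\le\sigma,\quad\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|_*,\quad\|J(x)-J(y)\|\le L_F\|x-y\|_*.$$

Both assumptions hold throughout. For a unit vector $v$, the gradient of $v^\top Fv$ is $(I\otimes v)^\top J(I\otimes v)$. Hence $v^\top Fv$ is $\sigma$-Lipschitz and $L_F$-smooth. The norm of $J$ is a familiar quantity in the main examples.

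- If $F=\operatorname{diag}(f_1,\dots,f_m)$, then $\|J\|=\max_i\|\nabla f_i\|$. This covers [12] and gives $\sigma=1$ for (4).
- If $F(x)=A_0+\sum_jx_{jj}A_j$, as for an SDP over a simplex of diagonal matrices, then $\|J\|=\max_{j\ge1}\|A_j\|$.
- If $x$ is a vector, then $\|J\|^2=\|\sum_j(\partial_jF)^2\|$.

### 3.2 Matrix Entropy.

For $Z',Z\in\mathcal S_k$ with $Z\succ0$, define

$$V(Z',Z):=\langle Z',\log Z'-\log Z\rangle,\qquad\delta(Z',Z):=\|\sqrt{Z'}-\sqrt Z\|_F.$$

Let $\mathcal Z\subset\mathcal S_k$ be closed and convex, and let $Z\in\mathcal Z$ be positive definite. The point

$$Z^+=\operatorname{prox}_{\mathcal Z}(Z,\Xi):=\arg\min_{Z'\in\mathcal Z}\{\langle\Xi,Z'\rangle+V(Z',Z)\}$$

is unique and positive definite. It satisfies the usual three-point inequality

$$\langle\Xi,Z^+-Z'\rangle\le V(Z',Z)-V(Z',Z^+)-V(Z^+,Z),\qquad\forall Z'\in\mathcal Z.\tag{5}$$

The next lemma is also standard.

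**Lemma 1** *We have $\frac14\|Z'-Z\|_*^2\le\delta(Z',Z)^2\le V(Z',Z)$.*

*Proof* With $S=(\sqrt{Z'}+\sqrt Z)/2$ and $K=\sqrt{Z'}-\sqrt Z$,

$$Z'-Z=SK+KS,\qquad\|S\|_F\le1.\tag{6}$$

This gives the first inequality. For the second, follow [16]. Take orthonormal eigenpairs $(\lambda_i',u_i)$ of $Z'$ and $(\lambda_j,v_j)$ of $Z$, and form the probability vectors $p_{ij}=\lambda'_i(u_i^\top v_j)^2$ and $q_{ij}=\lambda_j(u_i^\top v_j)^2$. Then $V=\sum p_{ij}\ln(p_{ij}/q_{ij})\ge2-2\sum\sqrt{p_{ij}q_{ij}}=\delta^2$. □

Let $\mathbb T:=\mathbb S^n\otimes\mathbb S^{m+1}$ be the span of the Kronecker products of symmetric matrices of these orders. For $E\in\mathbb T$ and $C,D\succeq0$, put

$$E[Z,Q]:=\operatorname{tr}(E(Z\otimes Q)),\qquad\|E\|_{C,D}^2:=\operatorname{tr}((C\otimes D)E^2).$$

We identify the linear forms $E[Z,\cdot]$ and $E[\cdot,Q]$ with symmetric matrices. The seminorm $\|\cdot\|_{C,D}$ is nondecreasing in $C$ and $D$. It is an inner-product norm when $C,D\succ0$.

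**Lemma 2** *Let $Z,\tilde Z,Z^+\in\mathcal S_n$ and $Q,\tilde Q,Q^+\in\mathcal S_{m+1}$ be positive definite, and define*

$$\begin{gathered}\nu_1:=V(\tilde Z,Z)+V(\tilde Q,Q),\qquad\nu_2:=V(Z^+,\tilde Z)+V(Q^+,\tilde Q),\qquad\nu:=\nu_1+\nu_2,\\ \Lambda(E):=E[\tilde Z-Z,\,Q^+-\tilde Q]-E[Z^+-\tilde Z,\,\tilde Q-Q].\end{gathered}\tag{7}$$

*Then $|\Lambda(E)|\le\nu\big(2\|E\|_{Z,Q}+8\|E\|\sqrt{\nu_1}\big)$ for all $E\in\mathbb T$.*

*Proof* Consider either term of $\Lambda(E)$. By (6), its arguments have the form $SK+KS$ and $S'K'+K'S'$. Since $E\in\mathbb T$, transposing either argument of $E[\cdot,\cdot]$ does not change its value. The term therefore equals $\pm4\operatorname{tr}(E(S\otimes S')(K\otimes K'))$, whose absolute value is at most

$$4\|E(S\otimes S')\|_F\,\|K\|_F\|K'\|_F.$$

By Lemma 1,

$$\|S\otimes S'-\sqrt Z\otimes\sqrt Q\|_F\le\delta(\tilde Z,Z)+\delta(Z^+,\tilde Z)+\delta(\tilde Q,Q)+\delta(Q^+,\tilde Q)\le2\sqrt\nu.$$

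Hence $\|E(S\otimes S')\|_F\le\|E\|_{Z,Q}+2\|E\|\sqrt\nu$. By Cauchy–Schwarz, the products $\|K\|_F\|K'\|_F$ of the two terms sum to at most $\sqrt{\nu_1\nu_2}$. Finally, use $2\sqrt{\nu_1\nu_2}\le\nu$ and $\nu_2\le\nu$. □

## 4 A Majorized Mirror-Prox Method.

This section reduces $P(\cdot;r)$ by a constant factor at a fixed level $r$. We predict each mirror-prox step with a model $B$ of the unknown derivative $U$. The main error of the prediction is $\Lambda(U-B)$. By Lemma 2, a large error exposes a defect of the model in the norm $\|\cdot\|_{Z,Q}$, which we can then correct.

The difficulty is that this norm changes with the iterates, so progress in one norm may be lost in the next. We need increasing matrices $C$ and $D$ of small trace that dominate $Z$ and $Q$.

### 4.1 The Majorization Step.

Let $\mathcal Z$ and $Z$ be as in Section 3.2, and let $C\succ0$. Define $(Z^+,C^+)=\operatorname{Maj}_{\mathcal Z}(Z,C)$ by

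$$\begin{aligned}C^+&\in\arg\min_{C'\succeq C}\ \varphi(C'):=\operatorname{tr}C'+\max_{Z'\in\mathcal Z}\{\langle Z',\log C-\log C'\rangle-V(Z',Z)\},\\ Z^+&=\operatorname{prox}_{\mathcal Z}(Z,\log C^+-\log C).\end{aligned}$$

This is a convex program because the logarithm is operator concave. A minimizer exists since $\varphi(C')\ge\operatorname{tr}C'-\ln\operatorname{tr}C'+\langle Z,\log C\rangle$.

In words, enlarging the majorant charges the iterate a loss of $\log C^+-\log C$. These losses telescope whether or not the matrices commute. To account for them, we use

$$\Phi(Z';Z,C):=V(Z',Z)-\langle Z',\log C\rangle+\operatorname{tr}C.$$

Since $\log C\preceq(\ln\operatorname{tr}C)I$ and $\ln t\le t/2$,

$$\Phi(Z';Z,C)\ge\tfrac12\operatorname{tr}C,\qquad\Phi(Z';I/k,I/k)\le1+2\ln k.\tag{8}$$

**Proposition 1** *The majorization step has the following properties:*

1. *$\Phi(Z';Z^+,C^+)\le\Phi(Z';Z,C)$ for all $Z'\in\mathcal Z$;*
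2. *$Z^+\preceq2\Big(1+\log_2\dfrac{\lambda_{\max}(C^+)}{\lambda_{\min}(C^+)}\Big)C^+$.*

*Proof* Let $\Xi=\log C^+-\log C$. The maximum in $\varphi(C^+)$ is attained at $Z^+$, and $\varphi(C^+)\le\varphi(C)=\operatorname{tr}C$. Thus (5) gives

$$V(Z',Z^+)-\langle\Xi,Z'\rangle\le V(Z',Z)+\varphi(C^+)-\operatorname{tr}C^+\le V(Z',Z)+\operatorname{tr}C-\operatorname{tr}C^+,$$

which is property 1.

The maximizer in the definition of $\varphi$ is unique, so $\varphi$ is differentiable. The derivative of the logarithm at $C$ in direction $E$ is $\int_0^\infty(C+\tau I)^{-1}E(C+\tau I)^{-1}d\tau$. For a unit vector $v$, optimality of $C^+$ in the feasible direction $vv^\top$ therefore gives

$$\int_0^\infty v^\top(C^++\tau I)^{-1}Z^+(C^++\tau I)^{-1}v\,d\tau\le1.\tag{9}$$

Split the spectrum of $C^+$ into $p\le1+\log_2(\lambda_{\max}/\lambda_{\min})$ nonempty groups, the $i$th lying in an interval $[t_i,2t_i)$. Let $\Pi_i$ be the corresponding spectral projectors.

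Let $v\in\operatorname{range}\Pi_i$ be a leading unit eigenvector of $\Pi_iZ^+\Pi_i$, with eigenvalue $\zeta$. The vector $w=(C^++\tau I)^{-1}v$ also lies in $\operatorname{range}\Pi_i$, so

$$w^\top Z^+w\ge\zeta(v^\top w)^2\ge\zeta(2t_i+\tau)^{-2}.$$

By (9), $\zeta\le2t_i$, and hence $\Pi_iZ^+\Pi_i\preceq2C^+\Pi_i$. Applying Cauchy–Schwarz to $\sqrt{Z^+}u=\sum_i\sqrt{Z^+}\Pi_iu$ gives the well-known pinching inequality $Z^+\preceq p\sum_i\Pi_iZ^+\Pi_i$. Property 2 follows. □

### 4.2 Lifting the Level-Set Subproblem.

Fix $x_0\in\mathcal X$, a level $r$, numbers $\Delta,R>0$ and an integer $N\ge1$. For $Z\in\mathbb S^n$, let $Z_{12}$ be its upper right $n_1\times n_2$ block, and define

$$x(Z):=x_0+2RZ_{12},\qquad\mathcal Z:=\{Z\in\mathcal S_n:x(Z)\in\mathcal X\},\qquad\mathcal Q:=\mathcal S_{m+1}.$$

Then $x(I/n)=x_0$ and $\|x(Z)-x(Z')\|_*\le R\|Z-Z'\|_*$. Every $x\in\mathcal X$ with $\|x-x_0\|_*\le R$ equals $x(Z)$ for some $Z\in\mathcal Z$. Indeed, given a singular value decomposition $(x-x_0)/R=\sum s_iu_iv_i^\top$, take

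$$Z=\tfrac12\sum_is_i\binom{u_i}{v_i}\binom{u_i}{v_i}^{\!\top}+\Big(1-\sum_is_i\Big)\frac In.$$

With $\gamma:=\ell/(N\Delta)$, let

$$h(Z):=\gamma\operatorname{diag}\big(f(x(Z))-r,\ F(x(Z))\big).$$

This map is convex on $\mathcal Z$ in the semidefinite order, and $\lambda_{\max}(h(Z))=\gamma P(x(Z);r)$. Its derivative at $Z$ is $K\mapsto(T(Z)+U(Z))[K,\cdot]$. Here, with $E_{ij}=e_ie_{n_1+j}^\top+e_{n_1+j}e_i^\top$,

$$T(Z):=\gamma R\sum_{i,j}E_{ij}\otimes\operatorname{diag}(\partial_{ij}f(x(Z)),0),\qquad U(Z):=\gamma R\sum_{i,j}E_{ij}\otimes\operatorname{diag}(0,\partial_{ij}F(x(Z))).$$

Each of $h(Z)$, $T(Z)$ and $(T(Z)+U(Z))[\cdot,Q]$ for $Q\in\mathcal Q$ costs one call. The matrix $U(Z)\in\mathbb T$ is never computed. Apart from zero rows and columns it equals $\gamma R\begin{pmatrix}0&J\\J^\top&0\end{pmatrix}$, so

$$\|U(Z)\|\le\gamma\sigma R,\qquad\|U(Z)-U(Z')\|\le\gamma L_FR^2\|Z-Z'\|_*.\tag{10}$$

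For acceleration we keep a slowly moving point $W\in\mathcal Z$ and work with

$$\phi(Z):=N\,h\big(W+\tfrac1N(Z-W)\big)-(N-1)h(W).$$

The map $\phi$ is convex and satisfies $\phi\preceq h$. Its derivative at $Z$ is that of $h$ at $Y=W+(Z-W)/N$.

### 4.3 The Method and Its Complexity.

Write $T=T(Y)$, $U=U(Y)$, $H=\phi(Z)$ and $\Xi=(T+U)[\cdot,Q]$. Given a model $B\in\mathbb T$ and a step size $a\in[0,1]$, the *predictor* $(\tilde Z,\tilde Q)$ solves

$$\begin{aligned}\tilde Z&=\operatorname{prox}_{\mathcal Z}(Z,a\hat\Xi),&\hat\Xi&:=\Xi+(T+B)[\cdot,\tilde Q-Q],\\ \tilde Q&=\operatorname{prox}_{\mathcal Q}(Q,-a\hat H),&\hat H&:=H+(T+B)[\tilde Z-Z,\cdot].\end{aligned}\tag{11}$$

It is the unique saddle point on $\mathcal Z\times\mathcal Q$ of the strictly convex-concave function

$$a\big(\langle\Xi,Z'\rangle+\langle H,Q'\rangle+(T+B)[Z'-Z,Q'-Q]\big)+V(Z',Z)-V(Q',Q).$$

By uniqueness and compactness, it is continuous in $a$, and it equals $(Z,Q)$ at $a=0$. We take $a=1$ if this gives $\nu_1\le\ell/N$, with $\nu_1$ as in (7). Otherwise we take $a\in(0,1)$ with $\nu_1=\ell/N$. This choice needs no further calls.

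---

**Algorithm 1** Majorized mirror-prox: $\mathrm{MMP}(x_0,r,\Delta,R,\alpha,N)$

1. **Initialization:** $W=Z=C=I/n$, $\ Q=D=I/(m+1)$, $\ B=0$, $\ \Theta=0$, $\ \bar a=0$, $\ \bar Z=NI/n$, $\ s=\ell\alpha/N$.
2. If $\bar a\ge7N$ or $\lambda_{\max}(\Theta)\le-\ell$, **output** $x(\bar Z/(N+\bar a))$.
3. Begin an *iteration*: $(Z,C)\leftarrow\operatorname{Maj}_{\mathcal Z}(Z,C)$ and $(Q,D)\leftarrow\operatorname{Maj}_{\mathcal Q}(Q,D)$.
4. Set $Y=W+(Z-W)/N$ and obtain $T$, $H$ and $\Xi$ from the oracle.
5. Begin a *trial*: compute $a$ and the predictor (11).
6. Obtain $\tilde H=\phi(\tilde Z)$ and $\tilde\Xi=(T+U)[\cdot,\tilde Q]$ from the oracle.
7. Set $Z^+=\operatorname{prox}_{\mathcal Z}(Z,a\tilde\Xi)$ and $Q^+=\operatorname{prox}_{\mathcal Q}(Q,-a\tilde H)$. Define $\nu$ and $\Lambda$ by (7), and set
$$e=\langle\tilde H-\hat H,Q^+-\tilde Q\rangle-\langle\tilde\Xi-\hat\Xi,Z^+-\tilde Z\rangle.$$
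8. If $e>\nu/2$, *reject* the trial. Replace $B$ by its projection, in the norm $\|\cdot\|_{C,D}$, onto
$$\mathcal K=\{B'\in\mathbb T:\ \|B'\|\le s,\ \Lambda(B'-B)\ge\nu/4\},$$
and go to Line 5.
9. Otherwise *accept* it. Set $W\leftarrow W+a(\tilde Z-W)/N$ and $(Z,Q)\leftarrow(Z^+,Q^+)$. Add $a\tilde H$ to $\Theta$, $a\tilde Z$ to $\bar Z$, and $a$ to $\bar a$. Go to Line 2.

If $\mathcal K$ is empty, or more than $16N$ trials would be needed, abort and output $x_0$.

---

For any input, Algorithm 1 makes $O(N)$ calls and outputs a point of $\mathcal X$. The next theorem says when it succeeds.

**Theorem 1** *Suppose that $P(x_0;r)\le\Delta$, and that some $x^*\in\mathcal X$ satisfies $P(x^*;r)\le0$ and $\|x^*-x_0\|_*\le R$. Let $\beta=LR^2/\Delta$ and $\beta_F=L_FR^2/\Delta$. If*

$$\alpha\ge\sigma R/\Delta,\qquad N\ge200\,\ell^2\big(\alpha^{2/3}+(\alpha\beta_F)^{1/3}+\beta^{1/2}\big),\tag{12}$$

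*then the output $\bar x$ of Algorithm 1 satisfies $P(\bar x;r)\le\Delta/4$.*

*Proof* Let $\lambda:=\gamma L_FR^2=\ell\beta_F/N$. By (10) and (12),

$$\|U\|\le s,\qquad\gamma LR^2\le N/8,\qquad2^{22}\ell^4s(s+\lambda)\le N.\tag{13}$$

Choose $Z^*\in\mathcal Z$ with $x(Z^*)=x^*$, so that $h(Z^*)\preceq0$. We analyze the run without the limit on trials and show that this limit is respected.

In any trial, let $\Omega:=\tilde H-H-(T+U)[\tilde Z-Z,\cdot]$. Convexity, smoothness and Lemma 1 give

$$0\preceq\Omega\preceq\frac{\gamma LR^2}{2N}\|\tilde Z-Z\|_*^2\,I\preceq\frac\nu4I.\tag{14}$$

**Step 1: Bound the regret, the majorants and the movement together.**

Consider an accepted trial and any $Q'\in\mathcal Q$. Apply (5) to the two steps of Line 7 with comparison points $Z^*$ and $Q'$. Apply it also to the two steps of (11) with comparison points $Z^+$ and $Q^+$. The sum of the four inequalities is

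$$a\langle\tilde\Xi,\tilde Z-Z^*\rangle+a\langle\tilde H,Q'-\tilde Q\rangle\le\mathcal D-\nu+ae,$$

where $\mathcal D:=V(Z^*,Z)-V(Z^*,Z^+)+V(Q',Q)-V(Q',Q^+)$.

Convexity gives $H+(T+U)[Z^*-Z,\cdot]\preceq\phi(Z^*)\preceq h(Z^*)\preceq0$. Together with (14), this yields

$$\langle\tilde H,\tilde Q\rangle+\langle\tilde\Xi,Z^*-\tilde Z\rangle=\big\langle H+(T+U)[Z^*-Z,\cdot]+\Omega,\ \tilde Q\big\rangle\le\nu/4.$$

Since $a\le1$ and $e\le\nu/2$, we obtain $a\langle\tilde H,Q'\rangle+\nu/4\le\mathcal D$. Consequently the quantity

$$\langle\Theta,Q'\rangle+\tfrac14\sum\nu+\Phi(Z^*;Z,C)+\Phi(Q';Q,D),$$

where the sum is over the trials accepted so far, does not increase in Line 9. By Proposition 1 it does not increase in Line 3 either. Using (8) and maximizing over $Q'$, we have at all times

$$\lambda_{\max}(\Theta)+\tfrac14\sum\nu+\tfrac12(\operatorname{tr}C+\operatorname{tr}D)\le\ell.\tag{15}$$

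**Step 2: Bound the number of iterations and the final error.**

During an iteration $\lambda_{\max}(\Theta)>-\ell$, so (15) gives

$$\sum\nu\le8\ell,\qquad\operatorname{tr}C+\operatorname{tr}D\le4\ell,\qquad\operatorname{tr}C\operatorname{tr}D\le4\ell^2.\tag{16}$$

Among the earlier iterations, fewer than $7N$ have $a=1$. The others have $\nu\ge\ell/N$, so there are at most $8N$ of them. Thus at most $15N$ iterations are begun.

Let $W^+$ be the value of $W$ after Line 9. By convexity,

$$h(W^+)\preceq(1-a)h(W)+a\,h\big(W+(\tilde Z-W)/N\big).$$

This inequality and the definition of $W^+$ can be written as

$$Nh(W^+)+ah(W)\preceq Nh(W)+a\tilde H,\qquad NW^++aW=NW+a\tilde Z.$$

Sum both relations over the iterations and apply Jensen's inequality. Since $Nh(I/n)\preceq\ell I$,

$$(N+\bar a)\,h\big(\bar Z/(N+\bar a)\big)\preceq\ell I+\Theta.$$

By (15), either stopping condition in Line 2 gives $h(\bar Z/(N+\bar a))\preceq\frac{\ell}{4N}I$. This means $P(\bar x;r)\le\Delta/4$.

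**Step 3: Bound the number of rejected trials.**

We have $C\succeq I/n$ and $D\succeq I/(m+1)$. Also, $2(1+\log_2(4\ell k))\le3\ell$ for $k\in\{n,m+1\}$. Proposition 1 and (16) therefore give $Z\preceq3\ell C$ and $Q\preceq3\ell D$ in every trial. Hence

$$\|E\|_{Z,Q}\le3\ell\|E\|_{C,D},\qquad\|E\|_{C,D}\le2\ell\|E\|,\qquad\forall E\in\mathbb T.\tag{17}$$

In a rejected trial $\nu>0$, because $\nu=0$ would force $e=0$. Moreover,

$$e=\Lambda(U-B)+\langle\Omega,Q^+-\tilde Q\rangle\le\Lambda(U-B)+\nu/4.$$

So $U\in\mathcal K$, and in particular $\mathcal K$ is nonempty. The new model $B^+$ satisfies $\|B^+-B\|\le2s$, and Lemma 2 gives

$$\tfrac14\le2\|B^+-B\|_{Z,Q}+16s\sqrt{\ell/N}.$$

The last term is at most $1/8$ by (13). Thus $\|B^+-B\|_{C,D}\ge1/(48\ell)$ by (17). Since $B^+$ is a projection onto a convex set containing $U$, each rejection lowers

$$\Psi:=\|B-U\|_{C,D}^2$$

by at least $(48\ell)^{-2}$.

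Between iterations, $\Psi$ can rise for two reasons. First, $C\otimes D$ increases in the semidefinite order. This adds at most $4s^2$ times the increase of $\operatorname{tr}C\operatorname{tr}D$. By (16), these contributions and the initial value of $\Psi$ total at most $16\ell^2s^2$.

Second, $Y$ moves, by at most $4/N$ in the nuclear norm. By (10), $U$ changes to some $U'$ with $\|U'-U\|\le4\lambda/N$. By (17), this adds at most

$$\|U'-U\|_{C,D}\big(\|B-U'\|_{C,D}+\|B-U\|_{C,D}\big)\le64\ell^2s\lambda/N.$$

There are at most $15N$ iterations, so the number of rejections is at most

$$(48\ell)^2\big(16\ell^2s^2+960\ell^2s\lambda\big)\le2^{22}\ell^4s(s+\lambda)\le N.$$

The run therefore has at most $16N$ trials and ends in Line 2. □

**Corollary 1** *Let $F$ be affine, let $\mathcal X$ have diameter at most $D_{\mathcal X}$, and suppose that $F(x)\preceq0$ has a solution in $\mathcal X$. Given $\sigma$, $D_{\mathcal X}$ and $0<\epsilon\le\sigma D_{\mathcal X}$, an $\epsilon$-feasible solution can be found deterministically with $O\big(\ell^2(\sigma D_{\mathcal X}/\epsilon)^{2/3}\big)$ calls. For a feasible SDP (4) with $\|A_i\|\le1$, this is $O(\epsilon^{-2/3}\ln^2(2km))$.*

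*Proof* Take $f\equiv0$, $r=0$ and $R=D_{\mathcal X}$. Every $x\in\mathcal X$ has $P(x;0)\le\sigma R$. For $j=0,1,\dots$, as long as $\Delta=4^{-j}\sigma R$ exceeds $\epsilon$, run Algorithm 1 from the latest point with $\alpha=4^j$ and $N=\lceil200\ell^2\alpha^{2/3}\rceil$. Theorem 1 applies to each run, and the costs form a geometric series. For (4), $\sigma=1$ and $D_{\mathcal X}=2$. □

## 5 Unknown Growth Parameters.

We now return to (1) and describe its growth in a form that covers both of our settings.

**Assumption 3** There is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ such that $\operatorname{dist}(x,\mathcal X^*)\le\rho(\Delta)$ whenever $x\in\mathcal X$ and $P(x;f^*)\le\Delta$.

One can take $\rho(\Delta)=(G\Delta)^{1/d}$ under (2), and $\rho\equiv D_{\mathcal X}$ on a bounded domain. As in [12], we are given $x_{\rm ini}\in\mathcal X$ and a number $r_{\rm ini}\le f^*$. Set $\Delta_0:=\max\{2\epsilon,P(x_{\rm ini};r_{\rm ini})\}$.

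Algorithm 2 searches over the inputs of Algorithm 1. A wrong guess only wastes calls, because nearly feasible candidates can be compared by their objective values.

---

**Algorithm 2** Level-set method based on majorized mirror-prox

**Input:** $\epsilon$, $x_{\rm ini}$ and $r_{\rm ini}$.

For $N=2,4,8,\dots$, set $x\leftarrow x_{\rm ini}$ and perform the following *stage* for each $\Delta=\Delta_0,\Delta_0/2,\dots$ that exceeds $\epsilon$.

1. Let $v$ be a leading unit eigenvector of $F(x)$, and set $\mu=\max\{\|\nabla f(x)\|,\|\nabla(v^\top Fv)(x)\|\}$. If $\mu=0$, skip the stage.
2. For all integers $0\le j\le i\le2\log_2N$, set $R=2^j\Delta/\mu$, $\alpha=2^i$, $t_-=-1$ and $t_+=4\alpha+5$. While $t_+-t_->1$:
   - Set $t=\lfloor(t_-+t_+)/2\rfloor$ and $r_t=f(x)-\Delta+t\Delta/4$.
   - Compute $x'=\mathrm{MMP}(x,r_t,\Delta,R,\alpha,N)$.
   - If $P(x';r_t)\le\Delta/4$, set $t_+\leftarrow t$. Otherwise set $t_-\leftarrow t$.
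3. Among $x$ and the points $x'$ of this stage, consider those with $g\le\Delta/2$. If there are any, replace $x$ by one with the smallest value of $f$.

The *incumbent* is the $\epsilon$-feasible point with the smallest objective value evaluated so far.

---

With suprema over $\Delta\in[\epsilon,\Delta_0]$, define

$$\kappa:=\max\Big\{1,\sup\frac{\sigma\rho(\Delta)}\Delta\Big\},\qquad\chi:=\sup\frac{L\rho(\Delta)^2}\Delta,\qquad\chi_F:=\sup\frac{L_F\rho(\Delta)^2}\Delta.$$

**Theorem 2** *Under Assumptions 1–3, the incumbent of Algorithm 2 is $\epsilon$-optimal and $\epsilon$-feasible after*

$$O\Big(\Gamma\,\ell^2\ln^3(\ell\Gamma)\ln\frac{\Delta_0}\epsilon\Big)\ \text{ calls},\qquad\Gamma:=\kappa^{2/3}+(\kappa\chi_F)^{1/3}+\chi^{1/2}.$$

*Proof* Consider the first round with $N\ge600\ell^2\Gamma$. We show that a stage starting with $P(x;f^*)\le\Delta$ ends with $P(x;f^*)\le\Delta/2$. By Line 3, it suffices to find one candidate with this property.

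If $x$ is not such a candidate, convexity gives

$$\Delta/2<P(x;f^*)\le\mu\operatorname{dist}(x,\mathcal X^*).$$

Thus $0<\mu\le\sigma$. Let $j\ge0$ be the least integer with $R=2^j\Delta/\mu\ge\operatorname{dist}(x,\mathcal X^*)$. Then $R\le2\operatorname{dist}(x,\mathcal X^*)\le2\rho(\Delta)$, and so $2^j\le\sigma R/\Delta\le2\kappa$.

Choose $\alpha=2^i\in[2\kappa,4\kappa)$. The pair $(i,j)$ is tried because $N^2\ge4\kappa$. Since $\beta\le4\chi$ and $\beta_F\le4\chi_F$, condition (12) holds. By Theorem 1, every test with $r_t\ge f^*$ succeeds for this pair.

Now $r_0\le f^*\le f(x)+\sigma R\le r_{4\alpha+4}$. Let $t^*\ge0$ be the least index with $r_{t^*}\ge f^*$, so that $r_{t^*}\le f^*+\Delta/4$. The bisection keeps $t_-<t^*$, and hence ends with a successfully tested index $t_+\le t^*$. The corresponding point has $g(x')\le\Delta/4$ and $f(x')\le f^*+\Delta/2$, as required.

Since $P(x_{\rm ini};f^*)\le\Delta_0$, this round ends with $P(x;f^*)\le\epsilon$. Each stage runs Algorithm 1 $O(\ln^3N)$ times. Summing over the stages and over the rounds up to $N\le1200\ell^2\Gamma$ gives the bound. □

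**Remark 1** Under (2),

$$\kappa=\max\{1,\sigma G^{1/d}\epsilon^{1/d-1}\},\qquad\chi=LG^{2/d}\max\{\epsilon^{2/d-1},\Delta_0^{2/d-1}\}.$$

If $\chi\le\kappa$, then $\Gamma\le3\kappa^{2/3}$. This holds for affine $f$ and $F$, and for all sufficiently small $\epsilon$ when $d>1$. For $d=1$, the number of calls is $O(\ln(1/\epsilon))$ for fixed problem constants. For a smooth objective with a linear matrix inequality, $\Gamma=\kappa^{2/3}+\chi^{1/2}$. As in [12], the theorem bounds the time until a good solution is held. It does not supply a stopping certificate.

## 6 Lower Bound.

The next theorem allows the method to know all problem constants and to query outside $\mathcal X$.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$, $G,\epsilon>0$ and $0<M\le\sigma$. Put $\rho=(G\epsilon)^{1/d}$, and suppose that*

$$N_0:=c\min\big\{M\rho/\epsilon,\ (\sigma\rho/\epsilon)^{2/3}\big\}\ge1.$$

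*For every randomized method making at most $N_0$ calls, there is an instance of (1) on which it fails to return an $\epsilon$-feasible solution with probability at least $3/4$. In this instance, $\mathcal X$ is a Euclidean ball, $f\equiv0$, $F$ is affine, $\|J\|\le\sigma$ and $g$ is $M$-Lipschitz. Both (2) and Slater's condition hold.*

*Proof* Let $c_0$ be the constant of Lemma 3 in the Appendix, and set

$$\omega=\frac{M\rho}{5c_0^3\epsilon},\qquad t=\lfloor\min\{\sigma^2/M^2,\omega\}\rfloor,\qquad k=\lfloor(\omega/t)^{2/3}\rfloor,\qquad N=kt.$$

For small enough $c$ we have $\omega\ge1$ and

$$N\sqrt k\le\omega,\qquad N\ge\tfrac13\min\{\omega,(\sigma\omega/M)^{2/3}\}\ge150N_0.$$

Let $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$ have independent standard Gaussian entries. Put $\eta=M/(c_0\sqrt N)$ and $\theta=\rho/(2c_0\sqrt N)$. Split $Ax-\theta b$ into $k$ blocks $y_i(x)\in\mathbb R^t$. Let $\mathcal X$ be the ball of radius $\rho/2$ about the origin, and define

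$$F(x)=\eta\bigoplus_{i=1}^k\begin{pmatrix}0&y_i(x)^\top\\y_i(x)&0\end{pmatrix}-\epsilon I,\qquad\text{so that}\qquad g(x)=\eta\max_i\|y_i(x)\|_2-\epsilon.$$

A call can be answered with one product by $[A,-b]$ and one by its transpose. Fix the method's random seed, let $\hat x$ be its output, and apply Lemma 3 to $\hat x/\theta$. The following statements then hold together with probability at least $3/4$.

First, $g$ is $M$-Lipschitz, because $\eta\|A\|\le M$. If $A^{(i)}$ denotes the $i$th block of rows of $A$, then

$$\|J\|^2=\Big\|\sum_j(\partial_jF)^2\Big\|=\eta^2\max_i\|A^{(i)}\|_F^2\le tM^2\le\sigma^2.$$

Second, $x^\circ=\theta A^{-1}b$ lies in $\mathcal X$ and has $g(x^\circ)=-\epsilon$. As in [20], if $x\in\mathcal X$ has $g(x)>0$, then moving a fraction $g(x)/(g(x)+\epsilon)$ of the way to $x^\circ$ gives a feasible point. Hence $\operatorname{dist}(x,\mathcal X^*)^d\le\rho^dg(x)/\epsilon=Gg(x)$, which proves (2).

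Third,

$$g(\hat x)\ge\frac{\eta\theta}{c_0\sqrt k}-\epsilon=\frac{M\rho}{2c_0^3N\sqrt k}-\epsilon\ge\frac32\epsilon.$$

Averaging over the seed gives one admissible instance on which the failure probability is at least $3/4$. □

**Remark 2** With $M=\sigma$, the lower bound is $\Omega(\kappa^{2/3})$. The hard instances have dimensions polynomial in $\kappa$, so Theorem 2 is optimal up to logarithmic factors when $\chi\le\kappa$. With $\sigma$ unrestricted, the bound becomes $\Omega(M\rho/\epsilon)$. Thus the Lipschitz constant of $g$ alone permits no dimension-free improvement on the exponent of smoothing.

**Remark 3** Take $M=\sigma=1$ and $\rho=2$. Then $t=1$, and the constraint consists of the $2N$ inequalities $\pm\eta y_i(x)\le\epsilon$ on the unit ball. Substituting $x=2Z_{12}$ with $Z\in\mathcal S_{N+1}$ gives a feasible SDP (4) with $\|A_i\|\le1$, whose oracle is simulated in the same way. So (4) requires $\Omega(\epsilon^{-2/3})$ calls, and Corollary 1 is optimal up to the factor $\ell^2$.

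## 7 Conclusion

For semidefinite programs with bounded trace and bounded constraint matrices, the optimal number of forward and adjoint evaluations is $\epsilon^{-2/3}$ up to logarithmic factors. The same exponent holds for smooth convex matrix inequalities with a bounded block Jacobian. Under an error bound it becomes $\frac23(1-1/d)$, without knowledge of the growth parameters.

Two questions remain open. We do not know whether the term $(\kappa\chi_F)^{1/3}$ is necessary for strongly curved matrix constraints. We also do not know whether the auxiliary problems can be simplified enough to reduce the total running time.

## Appendix

We prove the lemma used in Section 6. The idea of keeping an unexplored Gaussian block is related to the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [3].

**Lemma 3** *There is an absolute constant $c_0\ge1$ with the following property. Let $\bar A=[A,-b]\in\mathbb R^{N\times(N+1)}$ be standard Gaussian. Suppose that a deterministic algorithm outputs $\hat x$ after at most $N/50-1$ adaptive products with $\bar A$ or $\bar A^\top$. Then, with probability at least $3/4$,*

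$$\|A\|\le c_0\sqrt N,\qquad\|A^{-1}b\|_2\le c_0\sqrt N,\qquad\|A\hat x-b\|_2\ge1/c_0.$$

*Proof* Append the product $\bar A(\hat x;1)$, so that there are $p\le N/50$ queries, padding if necessary. We construct orthonormal sequences $u_j\in\mathbb R^N$ and $v_j\in\mathbb R^{N+1}$. Let $\mathcal U_j$ and $\mathcal V_j$ be the spans of their first $j$ members. Let $A_j:\mathcal V_j^\perp\to\mathcal U_j^\perp$ be the compression of $\bar A$.

- If query $j$ asks for $\bar Av$, choose a unit vector $v_j\perp\mathcal V_{j-1}$ with $v\in\mathcal V_j$. Let $u_j$ be $A_{j-1}v_j$, normalized.
- If it asks for $\bar A^\top u$, choose a unit vector $u_j\perp\mathcal U_{j-1}$ with $u\in\mathcal U_j$. Let $v_j$ be $A_{j-1}^\top u_j$, normalized.

In both cases reveal $\bar Av_j$ and $\bar A^\top u_j$. With the earlier information, they determine the answer. Each step exposes one column and one row of $A_{j-1}$, in directions determined by what has already been exposed. By rotational invariance and induction, $A_j$ is standard Gaussian conditionally on the first $j$ steps.

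Let $\xi$ be a unit vector in $\ker\bar A$, and let $\xi^j$ be its projection onto $\mathcal V_j^\perp$. We claim that $A_j\xi^j=0$. Assume this for $j-1$. In a step of the first type, $A_{j-1}\xi^j=-(v_j^\top\xi)A_{j-1}v_j$ is parallel to $u_j$. In a step of the second type, $v_j^\top\xi$ is a multiple of $u_j^\top A_{j-1}\xi^{j-1}=0$, so $\xi^j=\xi^{j-1}$. The claim follows in both cases.

In a step of the first type, $v_j$ is determined by the past. Conditionally on the past, $\ker A_{j-1}$ is a uniformly distributed line in a space of dimension $N+2-j$. Hence, for either type,

$$\mathbb E(v_j^\top\xi)^2\le\frac1{N+2-j}.$$

Summing gives $\mathbb E(1-\|\xi^p\|_2^2)\le1/49$. By Markov's inequality, $\|\xi^p\|_2\ge1/2$ with probability at least $15/16$.

We use three standard facts:

- $\mathbb E\|A\|\le2\sqrt N$ [4].
- $\Pr(\|A^{-1}\|\ge\tau\sqrt N)\le2.35/\tau$ for all $\tau>0$ [21].
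- A coordinate of a uniform unit vector in $\mathbb R^{N+1}$ has second moment $1/(N+1)$ and density at most $\sqrt N$.

For a large absolute constant $c_1$, each of the following three events therefore has probability at least $15/16$:

$$\|A\|\le c_1\sqrt N,\qquad\|A^{-1}\|\le c_1\sqrt N,\qquad c_1^{-1}\le\sqrt N|\xi_{N+1}|\le c_1.$$

Suppose that all four events occur. Since $(A^{-1}b;1)=\xi/\xi_{N+1}$, we have $\|A^{-1}b\|_2\le c_1\sqrt N$. Since $(\hat x;1)\in\mathcal V_p$,

$$\|\hat x-A^{-1}b\|_2\ge\frac{\|\xi^p\|_2}{|\xi_{N+1}|}\ge\frac{\sqrt N}{2c_1}.$$

Thus $\|A\hat x-b\|_2\ge1/(2c_1^2)$, and we can take $c_0=2c_1^2$. □

## References

1. Agarwal, A., Luo, H., Neyshabur, B., Schapire, R.E.: Corralling a band of bandit algorithms. In: Conference on Learning Theory (2017)
2. Arora, S., Kale, S.: A combinatorial, primal-dual approach to semidefinite programs. Journal of the ACM 63(2) (2016)
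3. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Conference on Learning Theory (2020)
4. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1 (2001)
5. Deng, Q., Lan, G., Lin, Z.: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319 (2024)
6. Doikov, N., Nesterov, Y.: Contracting proximal methods for smooth convex optimization. SIAM Journal on Optimization 30(4) (2020)
7. Jiang, R., Jin, Q., Mokhtari, A.: Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. In: Conference on Learning Theory (2023)
8. Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)
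9. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving zero-sum games with fewer matrix-vector products. In: Symposium on Foundations of Computer Science (2025)
10. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
11. Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games. arXiv:2412.06990 (2024)
12. Lin, Q., Ma, R., Nadarajah, S., Soheili, N.: First-order methods for convex constrained optimization under error bound conditions with unknown growth parameters. arXiv:2010.15267 (2020)
13. Lin, Z., Zhang, Z.: Accelerated prox-level methods for unknown piecewise-smooth optimization II: function-constrained optimization. arXiv:2609.03251 (2026)
14. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization 15(1) (2004)
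15. Nesterov, Y.: Smoothing technique and its applications in semidefinite optimization. Mathematical Programming 110(2) (2007)
16. Nussbaum, M., Szkoła, A.: The Chernoff lower bound for symmetric quantum hypothesis testing. Annals of Statistics 37(2) (2009)
17. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Mathematical Programming 185 (2021)
18. Rakhlin, A., Sridharan, K.: Optimization, learning, and games with predictable sequences. In: Advances in Neural Information Processing Systems (2013)
19. Renegar, J., Grimmer, B.: A simple nearly optimal restart scheme for speeding up first-order methods. Foundations of Computational Mathematics 22 (2022)
20. Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM Journal on Control 13(2) (1975)
21. Sankar, A., Spielman, D.A., Teng, S.-H.: Smoothed analysis of the condition numbers and growth factors of matrices. SIAM Journal on Matrix Analysis and Applications 28(2) (2006)
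22. Wu, W., Fang, C.: Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095 (2026)
23. Wu, Y., Grimmer, B.: A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502 (2026)
24. Zhang, Z., Lan, G.: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807 (2022)
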